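# Decoupled Parallel Backpropagation with a One-Inequality Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled parallel backpropagation trains the $K$ modules of a network simultaneously, each with a differently delayed gradient. Huo, Gu, Yang and Huang (2018) gave non-convex convergence bounds for this method with fixed and with diminishing stepsizes. In this paper, we derive both bounds from one elementary inequality. Firstly, we apply it along a sequence of virtual iterates, which settles fixed stepsizes. Then, we apply it once more, to a single gradient step, which settles every non-increasing schedule. The argument needs no upper bound on the stepsize. It lowers the factors $K+K^4$ and $K+K^5$ of the original theorems to $O(K)$ and $O(\log^2K)$. Finally, we show by examples that these orders are optimal for bounds of this form, and that the new proof avoids two gaps in the original one.

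## 1. Introduction

In backpropagation, a module must wait for the error gradient of the module above it. Huo et al. (2018) removed this wait by letting module $k$ of $K$ use a gradient that is $K-k$ iterations old. Their main results bound the average squared gradient norm of the resulting method, SGD-DDG.

Their proof follows the objective along the actual iterates. One update mixes blocks of $K$ different stochastic gradients, and controlling this mixture takes four auxiliary error terms, a variance decomposition, a triple sum over past updates and a ratio of stepsizes. The proof also overlooks two facts: the lower modules are idle at the start, and a delayed sample has already influenced the current weights (see Section 5). Later analyses of variants of the method include Zhuang et al. (2019), who use a similar decomposition, and Xu et al. (2020), who use different assumptions. Ilin and Richtárik (2026) analyze a randomized pipeline model in which every update draws a fresh sample, so that this dependence does not arise.

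The closest earlier technique is that of virtual iterates (Mania et al., 2017; Stich and Karimireddy, 2020). Stich et al. (2021) apply it to coordinate-wise delays, and Nadiradze et al. (2021) combine it with bounded second moments. Mishchenko et al. (2022) weight each gradient in the virtual sequence by the stepsize it will eventually receive. Our virtual sequence is the blockwise version of theirs, and we claim no novelty for it.

However, the virtual sequence alone does not give the diminishing-stepsize theorem. The delayed-SGD theorem of Stich and Karimireddy uses a constant stepsize of order at most $1/(LK)$, whereas we must allow stepsizes up to $1/L$. Moreover, when the stepsize decays, the blocks of one gradient receive different stepsizes. Virtual descent then controls the gradient at time $t$ with weight $\gamma_{t+K-1}$, which can be $K$ times smaller than the required $\gamma_t$. Our observation is that the inequality that gives virtual descent also bounds all the missing weight in one further application.

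The contributions of this paper are the following:

- Firstly, we reduce the analysis to one inequality, Lemma 1, which follows from the fundamental theorem of calculus and the triangle inequality.
- Then, we deduce both theorems of Huo et al. in Section 4, with smaller constants and fewer hypotheses. No variance decomposition, Young's inequality, stepsize ratio or separate start-up case is needed.
- Finally, we show in Section 5 that the resulting dependence on $K$ has the right order.

## 2. Backgrounds

The weights $w\in\mathbb R^d$ are divided into $K$ modules. Let $P_k$ be the projection onto the coordinates of module $k$, so that $\sum_kP_k=I$. Iteration $t$ draws a sample $x_{i(t)}$ independently of the past. Write $g^t=\nabla f_{x_{i(t)}}(w^t)$, and put $g^t=0$ for $t<0$. SGD-DDG is the recursion

$$
w^{t+1}=w^t-\gamma_t\sum_{k=1}^KP_k\,g^{t-K+k}.\tag{1}
$$

The initial point $w^0$ and the stepsizes $\gamma_0\ge\gamma_1\ge\dots\ge0$ are deterministic, and $\gamma_0>0$. Norms are Euclidean. We suppose that $f_*=\inf f$ is finite and, for $T\ge1$, write

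$$
\Delta=f(w^0)-f_*,\qquad e_t=\mathbb E\|\nabla f(w^t)\|^2,\qquad \Gamma_T=\sum_{t=0}^{T-1}\gamma_t,\qquad S_T=\sum_{t=0}^{T-1}\gamma_t^2 .
$$

Under the two assumptions recalled in Section 4 and the condition $\gamma_0L\le1$, Theorems 1 and 2 of Huo et al. (2018) state that

$$
\frac1{\Gamma_T}\sum_{t=0}^{T-1}\gamma_te_t\le\frac{2\Delta+2LM_KS_T}{\Gamma_T}.\tag{2}
$$

Table 1 lists their values of $M_K$ and the values obtained here, where $H_K=1+\frac12+\dots+\frac1K$.

*Table 1. Values of $M_K$ for which (2) holds.*

| Stepsize | Huo et al. (2018) | This paper |
|---|---|---|
| $\gamma_t=\gamma$ | $(K+K^4)M$ | $KM/2$ |
| $\gamma_t=\gamma_0/(1+t)$ | $(K+K^5)M$ | $\min\{2K,\,3H_K^2\}\,M$ |
| Any non-increasing sequence | not stated | $2KM$ |

## 3. Virtual Iterates for Delayed Gradients

In this section, we group the updates in (1) by the sample that produced them. Put $\tau=K-1$ and $\tau_t=\min\{t,\tau\}$. Block $k$ of $g^s$ is applied in iteration $s+K-k$. The total step eventually caused by $g^s$ is therefore $-D_sg^s$, where

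$$
D_s=\sum_{k=1}^K\gamma_{s+K-k}P_k
$$

is a deterministic diagonal matrix with diagonal entries in $[\gamma_{s+\tau},\gamma_s]$. The virtual iterates take this whole step at once:

$$
z^0=w^0,\qquad z^{s+1}=z^s-D_sg^s.
$$

Thus $w^t$ and $z^t$ differ exactly by the blocks that are still waiting to be applied:

$$
w^t-z^t=\sum_{s=t-\tau_t}^{t-1}\Bigg(\sum_{k:\ s+K-k\ge t}\gamma_{s+K-k}P_k\Bigg)g^s.\tag{3}
$$

## 4. Convergence Analysis

In this section, we state the results, under the same assumptions as Huo et al. (2018). The complete proofs are in the supplementary materials.

**Assumption 1 (Lipschitz-continuous gradient).** There is $L>0$ with $\|\nabla f(w)-\nabla f(v)\|\le L\|w-v\|$ for all $w,v$.

**Assumption 2 (Unbiased, bounded stochastic gradient).** For every $w$, we have $\mathbb E[\nabla f_{x_i}(w)]=\nabla f(w)$, and $\|\nabla f_{x_i}(w)\|^2\le M$ for every sample $x_i$.

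Assumption 2 implies $\|\nabla f(w)\|^2\le M$. It also makes each iterate a bounded random variable, so all expectations below are finite.

**Lemma 1.** *Let Assumptions 1 and 2 hold. For every $t\ge0$, every $\eta\ge0$ and every vector $u$ with $\|u\|\le\eta\sqrt M$,*

$$
\langle\nabla f(w^t),u\rangle\le f(z^t)-f(z^t-u)+LM\eta\Big(\tau_t\gamma_t+\frac\eta2\Big).\tag{4}
$$

*Consequently, for $0\le t\le T$,*

$$
\sum_{s=0}^{t-1}\gamma_{s+\tau}e_s+\big(\mathbb Ef(z^t)-f_*\big)\le B,\qquad\text{where}\quad B=\Delta+LM\sum_{s=0}^{T-1}\Big(\tau_s+\frac12\Big)\gamma_s^2.\tag{5}
$$

Inequality (4) holds on every sample path, so $u$ may be random. Both terms on the left of (5) are nonnegative, so each is at most $B$.

### 4.1. Fixed Stepsize $\gamma_t$

For a fixed stepsize, the first term of (5) is already the sum we want.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\gamma_t=\gamma>0$. For every $T\ge1$,*

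$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2\le\frac{\Delta}{\gamma T}+\Big(K-\frac12\Big)\gamma LM.
$$

Each term on the right is at most the corresponding term in Theorem 1 of Huo et al. (2018).

### 4.2. Diminishing Stepsize $\gamma_t$

For a decaying stepsize, the weight of $e_t$ in (5) is too small by $\gamma_t-\gamma_{t+\tau}$. These deficits telescope to at most $c=\gamma_0+\dots+\gamma_{\tau-1}$, however large $T$ is. It is therefore enough to bound $c\,e_t$ for each single $t$, and (4) does this with $u=c\nabla f(w^t)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the stepsizes be non-increasing. For every $T\ge1$,*

$$
\frac1{\Gamma_T}\sum_{t=0}^{T-1}\gamma_t\,\mathbb E\|\nabla f(w^t)\|^2\le\frac{2\Delta+4KLMS_T}{\Gamma_T}.
$$

Since $4K\le2(K+K^5)$, this contains Theorem 2 of Huo et al. (2018). For their schedule, the same proof gives a logarithmic dependence on $K$.

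**Corollary 1.** *In the setting of Theorem 2, let $\gamma_t=\gamma_0/(1+t)$. Then*

$$
\sum_{t=0}^{T-1}\gamma_te_t\le2\Delta+6H_K^2LM\gamma_0^2 .
$$

**Corollary 2.** *In the setting of Theorem 2, suppose that $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Draw $s\in\{0,\dots,T-1\}$ with probabilities $\gamma_s/\Gamma_T$, independently of the samples. Then $\mathbb E\|\nabla f(w^s)\|^2\to0$ as $T\to\infty$. The last iterate also satisfies $\mathbb E\|\nabla f(w^t)\|^2\to0$ as $t\to\infty$.*

## 5. Examples

In this section, we use two small problems to test the constants and to compare with the original proof. The proofs of the results above do not depend on them.

### 5.1. Dependence on the Number of Modules

Let $p$ be a coordinate of module 1. Take $f(w)=1+\sin p$, exact gradients and $w^0=0$, so that $L=M=\Delta=1$. Module 1 is first updated in iteration $K-1$, and the other modules have zero gradient. Hence $w^0=\dots=w^{K-1}$ and $e_0=\dots=e_{K-1}=1$.

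Set $T=K$ and scale the stepsizes so that $\Gamma_K=4$. Then (2) reads $4\le2+2M_KS_K$, which forces $M_K\ge1/S_K$.

- For a fixed stepsize, $\gamma=4/K$, and so $M_K\ge K/16$.
- For the diminishing stepsize, $\gamma_0=4/H_K$ and $S_K\le2\gamma_0^2$, and so $M_K\ge H_K^2/32$.

Both choices satisfy $\gamma_0L\le1$ for large $K$. The orders in Table 1 are therefore optimal among bounds of the form (2). Bounds of another form can be better for small stepsizes (compare Stich and Karimireddy, 2020).

### 5.2. Comparison with the Original Proof

**Idle modules.** Lemma 1 of Huo et al. (2018) asserts that, for every $t$,

$$
\mathbb E f(w^{t+1})-f(w^t)\le-\frac{\gamma_t}2\|\nabla f(w^t)\|^2+\gamma_t^2LM_K .
$$

In the example above, take $K\ge2$, $t=0$ and a fixed stepsize $\gamma<1/(2M_K)$. The left side is zero and the right side is negative. That lemma therefore fails as stated, although the theorems deduced from it are true.

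**Reused samples.** The original proof replaces a delayed stochastic gradient by its mean inside an inner product with $\nabla f(w^t)$. To see that this is not valid, take $K=2$, $w=(p,q)$, $f(w)=\sin p\,\sin q$ and $w^0=0$. Let the sample losses be $f(w)+\xi(p+q)$, where $\xi$ is a uniform random sign. Then $g^0=(\xi_0,\xi_0)$ and $w^1=(0,-\gamma_0\xi_0)$, so

$$
\mathbb E\langle\nabla f(w^1),P_1g^0\rangle=-\sin\gamma_0,\qquad\text{whereas}\qquad\mathbb E\langle\nabla f(w^1),P_1\nabla f(w^0)\rangle=0.
$$

Our proof takes the mean of $g^s$ only against $\nabla f(w^s)$, which is determined before sample $s$ is drawn.

## 6. Conclusion

In this paper, we obtained the convergence theorems for SGD-DDG from inequality (4). Its application to the virtual steps gives the fixed-stepsize bound. Its application to one more gradient step gives the bound for all non-increasing stepsizes. The proof removes the condition $\gamma_0L\le1$ and yields the optimal order of $M_K$ for both original schedules.

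---

# Supplementary Materials

## A. Proof to Lemma 1

*Proof.* The outer sum in (3) has $\tau_t$ terms, and each matrix in parentheses is diagonal with entries in $[0,\gamma_t]$. Hence $\|w^t-z^t\|\le\tau_t\gamma_t\sqrt M$. By Assumption 1,

$$
\begin{aligned}
\langle\nabla f(w^t),u\rangle-f(z^t)+f(z^t-u)&=\int_0^1\langle\nabla f(w^t)-\nabla f(z^t-\theta u),\,u\rangle\,d\theta\\
&\le L\|u\|\Big(\|w^t-z^t\|+\frac{\|u\|}2\Big),
\end{aligned}
$$

which gives (4).

Now apply (4) at time $s$ with $u=D_sg^s$ and $\eta=\gamma_s$, so that $z^s-u=z^{s+1}$. Sample $s$ is independent of $w^s$, so the left side has expectation

$$
\mathbb E\langle\nabla f(w^s),D_s\nabla f(w^s)\rangle\ge\gamma_{s+\tau}e_s.
$$

Taking expectations and summing over $s<t$ gives (5). ∎

*Remark.* It would be enough to assume $\mathbb E\|\nabla f_{x_i}(w)\|^2\le M$ for all $w$. The bound on $w^t-z^t$ then holds in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$. By Cauchy–Schwarz, (4) holds in expectation whenever $\mathbb E\|u\|^2\le\eta^2M$, and we only use it in expectation.

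## B. Proof to Theorem 1

*Proof.* Inequality (5) with $t=T$ gives

$$
\gamma\sum_{s=0}^{T-1}e_s\le B\le\Delta+\Big(K-\frac12\Big)LMT\gamma^2 .
$$

Divide by $\gamma T$. ∎

## C. Proof to Theorem 2

*Proof.* The claim does not involve the stepsizes $\gamma_t$ with $t\ge T$, so we may take them to be zero. The nonnegative numbers $\gamma_t-\gamma_{t+\tau}$, for $0\le t<T$, then sum to $c=\sum_{t=0}^{\tau-1}\gamma_t$. Monotonicity of the stepsizes also gives $\tau_t\gamma_t\le c$.

For $t<T$, apply (4) with $u=c\nabla f(w^t)$ and $\eta=c$. Using $f(z^t-u)\ge f_*$ and then (5), we get

$$
c\,e_t\le\mathbb Ef(z^t)-f_*+\tfrac32LMc^2\le B+\tfrac32LMc^2.
$$

Together with (5) at $t=T$, this yields

$$
\sum_{t=0}^{T-1}\gamma_te_t\le\sum_{t=0}^{T-1}\gamma_{t+\tau}e_t+c\max_{t<T}e_t\le2B+\tfrac32LMc^2.\tag{6}
$$

Finally, $B\le\Delta+KLMS_T$, and $c^2\le KS_T$ by Cauchy–Schwarz. The right side of (6) is therefore at most $2\Delta+4KLMS_T$. ∎

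## D. Proof to Corollaries 1 and 2

*Proof of Corollary 1.* For this schedule, $c\le\gamma_0H_K$ and

$$
\sum_{s=0}^{T-1}\Big(\tau_s+\frac12\Big)\gamma_s^2\le\gamma_0^2\sum_{n\ge1}\frac{\min\{n,K\}}{n^2}\le\gamma_0^2(H_K+1)\le2\gamma_0^2H_K^2 .
$$

Substitute these two bounds into (6). ∎

*Proof of Corollary 2.* For the random index, $\mathbb E\|\nabla f(w^s)\|^2$ is the left side of the bound in Theorem 2, whose right side tends to zero.

For the last iterate we use a standard argument (compare Bottou et al., 2018, Section 4.3). By (1) and the orthogonality of the blocks, $\|w^{t+1}-w^t\|\le\gamma_t\sqrt{KM}$. Hence $|e_{t+1}-e_t|\le C\gamma_t$ with $C=2LM\sqrt K$, and so

$$
|e_{t+1}^2-e_t^2|\le2C\gamma_te_t+C^2\gamma_t^2 .
$$

Theorem 2 gives $\sum_t\gamma_te_t<\infty$, so the right side is summable and $e_t$ converges. Its limit must be zero, because $\sum_t\gamma_t=\infty$ while $\sum_t\gamma_te_t<\infty$. ∎
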